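# LEXICOGRAPHIC AND RANDOM TIE-BREAKING IN THE PARAMETRIC COMPUTATION OF SPATIAL EQUILIBRIUM PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the pivots of the Pang–Lee algorithm on spatial models with $N$ regions, unit slopes, integer intercepts between 1 and 10, and transportation costs equal to 2 or 3. If ties are broken uniformly at random, the worst-case expected number of pivots on these models is $N^{\Theta(N)}$. The least-index rule can take $2^{\Omega(N)}$ pivots, and unrestricted choices can cycle. The lexicographic rule takes polynomially many pivots on all these models, for every ordering of the arcs. It is pseudo-polynomial whenever the intercepts, costs and reciprocal slopes are integers.

## 1. INTRODUCTION

In [16], Pang and Lee specialized parametric principal pivoting [3] to the single commodity spatial model of Glassey [10]. Their principal theorem says that every pivot is diagonal, so that each step adds one arc to a forest or deletes one from it. Finite termination rests on a suitable rule for breaking ties, for which they refer to Graves [11]. They give no bound on the number of pivots.

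Ties are common in this model. In the test problems of [16], where $c_{\alpha\beta}=d_\alpha+d_\beta$, every arc from an exporting region to an importing region has zero slack. It is therefore natural to ask whether the network structure, which eliminates block pivots, also allows the tie-breaking rule to be dropped or replaced by a cheaper one.

The purpose of this paper is to show that the obvious simplifications fail badly. Call a model *small* if its slopes equal 1, its intercepts lie in $\{1,\dots,10\}$ and its costs lie in $\{2,3\}$. For small models with $N$ regions we prove the following.

* Random tie-breaking takes $N^{\Theta(N)}$ expected pivots in the worst case. This remains true if the rule knows the solution and may favor one tied arc over another by a factor of up to $N^{1/200}$ (Corollary 5 and Theorem 10).
* The least-index rule can take $2^{\Omega(N)}$ pivots for a suitable ordering of the arcs (Theorem 9). With no rule, the algorithm can cycle.
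* The lexicographic rule takes $O(N^{14})$ pivots for every ordering of the arcs (Corollary 17).

The last bound is a case of a pseudo-polynomial bound for general integer data.

The closest earlier work concerns Bard-type methods for linear complementarity problems. Stickney and Watson [17] showed that these can cycle on a symmetric positive definite matrix (see also [9]). Murty [15] and Fathi [5] gave exponential examples for the least-index rule. Morris [14] proved a factorial lower bound for random pivoting on a nonsymmetric P-matrix by exhibiting a random walk that drifts away from the solution. We use that idea with a different mechanism. Foniok, Fukuda, Gärtner and Lüthi [6] showed that the least-index rule is quadratic on Morris's example and that every rule is linear on K-matrices. These lower bounds are obtained by designing the matrix. In a small model the matrix is determined by $N$, and is the Gram matrix of a node-arc incidence matrix.

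In linear programming, Friedmann, Hansen and Zwick [7] proved subexponential lower bounds for randomized rules. Zadeh's exponential network examples [18] use exponentially large data. Long sequences of degenerate pivots, and ways to avoid them, are studied by Cunningham [4] for networks and in [1,13] more generally. Klimm and Warode [12] use a lexicographic rule to pass the degenerate points of a parametric quadratic flow problem. We know of no earlier polynomial bound on the length of such a passage for the Pang–Lee algorithm.

The paper has four further sections. The second recalls the model and defines the rules. The third describes the pivots available at one critical value. The fourth constructs the examples and proves the lower bounds. The fifth treats the lexicographic rule and closes with some remarks. An appendix gives a nine-region model on which the algorithm cycles.

## 2. PRELIMINARIES

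**2.1 Model Formulation.** There are $N\ge2$ regions. Region $\alpha$ has an intercept $a_\alpha$ and a slope $b_\alpha>0$, and we call $w_\alpha=1/b_\alpha$ its *weight*. Each ordered pair $k=(\alpha,\beta)$ of distinct regions is an arc, with tail $\alpha$, head $\beta$ and cost $c_k\ge0$. The costs obey the triangle inequality.

A flow $z=(z_k)$ determines net imports $y_\alpha$. For a parameter $\lambda\geq 0$, the prices and slacks are

$$p_\alpha=a_\alpha-b_\alpha y_\alpha,\qquad s_k=p_\alpha+c_k+\lambda-p_\beta .$$

The flow is an equilibrium at $\lambda$ if

$$z\ge0,\qquad s\ge0,\qquad z^Ts=0. \tag{1}$$

An equilibrium at $\lambda=0$ is sought.

We have $s=q+\lambda\mathbf 1+Mz$, where $q_k=a_\alpha-a_\beta+c_k$ and $M$ is the arc-arc weighted adjacency matrix of [16]. Conditions (1) are the optimality conditions of a convex quadratic program that is strictly convex in $y$. Hence the equilibrium prices at each $\lambda$ are unique.

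**2.2 Parametric Principal Pivoting.** By [16, Theorem 7], $M_{JJ}$ is nonsingular exactly when the arc set $J$ is a forest. We then call $J$ a *basis*. Its basic solution has zero flow outside $J$ and zero slack on $J$, and is affine in $\lambda$. The *basic variable* of an arc is its flow if the arc is in $J$, and its slack otherwise. A basis is *feasible* at $\lambda$ if all basic variables are nonnegative there.

The algorithm starts with $J=\emptyset$ and $\lambda$ large. It lowers $\lambda$ to the least value at which $J$ is feasible, and stops if it reaches zero. Otherwise the value reached is a *critical value*. An arc is *eligible* if its basic variable is zero at the critical value and negative below it. These are the maximizing arcs of the ratio test in [16]. A *pivot* adds an eligible arc to $J$ or deletes one from $J$, and the step is repeated.

We consider three kinds of rule for choosing among the eligible arcs.

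* A random rule is *$R$-balanced* if, at every pivot, the probabilities of any two eligible arcs differ by a factor of at most $R$. They may otherwise depend on the data and the history in any way. Uniform choice is the case $R=1$.
* The *least-index rule* takes the first eligible arc in a fixed ordering.
* The *lexicographic rule* [2,11] numbers the arcs $1,2,\dots$ and makes the choices that would be made with costs $c_k+\varepsilon^k$, for all sufficiently small $\varepsilon>0$.

In the last case, the coefficient vectors of $(\varepsilon,\varepsilon^2,\dots)$ in the basic variables are the rows of a nonsingular matrix. No two basic variables therefore vanish together, and the perturbed critical values decrease strictly.

## 3. BASIC PROPERTIES OF THE PIVOTS AT A CRITICAL VALUE

In this section, we express eligibility as a comparison of two averages and derive two upper bounds from it.

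Fix $\lambda_0>0$ and a basis feasible at $\lambda_0$, with flow $z^0$ and prices $p^0$. Let $E$ be the set of arcs with zero slack and $E_0\subseteq E$ the set with positive flow. Put $E_1=E\setminus E_0$. Every forest $J$ with $E_0\subseteq J\subseteq E$ has basic solution $z^0$ at $\lambda_0$.

No region is both a head and a tail in $E$. Indeed, suppose that $(\alpha,\beta),(\beta,\gamma)\in E$. If $\gamma\ne\alpha$, the slack of $(\alpha,\gamma)$ is at most $-\lambda_0$. If $\gamma=\alpha$, the two slacks add up to at least $2\lambda_0$. Both cases are impossible.

Let $T$ be the set of heads of arcs in $E$, and let $\chi$ be its indicator. Write $w(C)$ for the total weight of a set $C$ of regions. The *level* of $C$ is

$$\rho(C)=w(C\cap T)/w(C).$$

The components of a forest, including single regions, are called its trees. Deleting an arc $k$ from a tree $C$ leaves a *tail side* $C_k^-$ and a *head side* $C_k^+$. For $v\in C$ put

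$$\gamma_{vk}(C)=\begin{cases}\ \ \,w(C_k^-)/w(C)&\text{if } v\in C_k^+,\\ -w(C_k^+)/w(C)&\text{if } v\in C_k^-.\end{cases}$$

None of these numbers is zero. The next proposition allows perturbed costs, which will be needed in Section 5.

**Proposition 1.** Let $J$ be a forest with $E_0\subseteq J\subseteq E$. Consider its basic solution at $\lambda=\lambda_0-t$ for the costs $c+\eta$. Put $\pi_v=p_v-p_v^0+t\chi_v$, and for a tree $C$ of $J$ put $\phi_v(C)=\sum_{k\in C}\gamma_{vk}(C)\eta_k$. Then

$$s_k=\pi_\alpha-\pi_\beta+\eta_k\qquad (k=(\alpha,\beta)\in E),\tag{2a}$$

$$\pi_v=t\rho(C)+\phi_v(C)\qquad(v\in C),\tag{2b}$$

$$z_k=z_k^0+t\,w(C_k^-)\bigl(\rho(C)-\rho(C_k^-)\bigr)+\sum_{v\in C_k^-}w_v\phi_v(C)\qquad(k\in C).\tag{2c}$$

*Proof.* Equation (2a) follows from $\chi_\alpha=0$ and $\chi_\beta=1$.

The net export of $v$ under $z-z^0$ is $w_v(\pi_v-t\chi_v)$. These quantities add up to zero over $C$. Together with $\pi_\beta-\pi_\alpha=\eta_k$ on the arcs of $C$, this determines $\pi$ on $C$. Formula (2b) satisfies both conditions, since $\sum_{v\in C}w_v\phi_v(C)=0$. Adding the net exports over $C_k^-$ gives (2c). Q.E.D.

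**Corollary 2.** At $\lambda_0$, only arcs of $E_1$ can be eligible. A nonbasic arc of $E_1$ is eligible if and only if the tree of its tail has a lower level than the tree of its head. A basic arc of $E_1$ is eligible if and only if its tail side has a higher level than its head side.

*Proof.* Take $\eta=0$ and $t>0$, and note that $\rho(C)$ is a weighted average of the levels of the two sides. Q.E.D.

In particular, an entering arc joins two different trees. This recovers the diagonal pivot theorem of [16], however the ties are broken.

**Proposition 3.** Suppose that the intercepts, costs and weights are integers. Put $W=\sum_\alpha w_\alpha$ and $D=\max a_\alpha-\min a_\alpha$. Then the algorithm meets at most $DW^4$ distinct critical values.

*Proof.* Consider a pivot at $\lambda_0$. In the smaller of its two bases, let $A$ and $B$ be the trees joined by the pivot arc $k$.

Within a tree $C$, price differences are affine in $\lambda$ with integer coefficients, and $\sum_{v\in C}w_v(p_v-a_v)=0$. Hence $w(C)p_v$ has integer coefficients, and so does $w(A)w(B)s_k$. The latter function vanishes at $\lambda_0$. By (2), its slope is nonzero and at most $w(A)w(B)\le W^2$ in absolute value.

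Thus $\lambda_0$ is a fraction in $(0,D]$ with denominator at most $W^2$. Q.E.D.

The following argument adapts the construction of short pivot sequences guided by a known solution [8,13,17].

**Proposition 4.** From any basis feasible at $\lambda_0$, some sequence of fewer than $3N$ pivots leads to a basis with no eligible arc at $\lambda_0$.

*Proof.* For $u\in\mathbb R^E$, define

$$\xi_v=\chi_v+b_v\cdot(\text{net export of $v$ under }u),\qquad g_{(\alpha,\beta)}=\xi_\alpha-\xi_\beta.$$

Let $u^*$ minimize $\sum w_v\xi_v^2$ subject to $u\ge0$ on $E_1$. By Carathéodory's theorem, we may assume that at most $N-1$ of its components on $E_1$ are nonzero. The optimality conditions are $g^*\ge0$, $g^*=0$ on $E_0$, and $u_k^*g_k^*=0$ for all $k$.

For the current basis $J$, let $u=dz/dt$ with $\eta=0$. Then $\xi_v$ is the level of the tree of $v$, and $u_kg_k=0$ for all $k$. The eligible arcs are those of $E_1$ with $u_k<0$ or $g_k<0$. We permit two kinds of pivot:

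(i) an eligible arc with $u_k^*>0$ enters;

(ii) an eligible arc with $u_k^*=0$ leaves.

If neither is available, then

$$\sum_v w_v(\xi_v-\xi_v^*)^2=(u-u^*)^T(g-g^*)=-u^Tg^*-(u^*)^Tg\le0 .$$

Hence $\xi=\xi^*$ and $g\ge0$, so any eligible arc has $u_k<0$. If there is one, move $u^*$ toward $u$ until the component of an eligible arc first becomes zero. The result is again a minimizer, and a pivot of kind (ii) is available.

The set $J\cup\operatorname{supp}u^*$ never grows, and each pivot of kind (ii) removes an arc from it. Therefore at most $N-1$ arcs enter and at most $2(N-1)$ leave. Q.E.D.

**Corollary 5.** On every model, an $R$-balanced rule takes at most $3N^{2N+1}(RN^2)^{3N}$ pivots in expectation. For $R\le N$, this is $N^{O(N)}$.

*Proof.* From any basis, the sequence of Proposition 4 is followed with probability at least $(RN^2)^{-3N}$. Each critical value therefore takes at most $3N(RN^2)^{3N}$ expected pivots. A basis determines its critical value, and there are at most $N^{2N}$ bases. Q.E.D.

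## 4. LOWER BOUNDS FOR SMALL MODELS

In this section, we construct one family of small models and use it for both lower bounds.

Let $m$ and $h$ be positive integers and let $n=mh$. The regions are labeled exporters or importers and are divided into *coalitions* as follows.

| Coalition | Copies | Exporters | Importers |
|---|---|---|---|
| $X$ | $n$ | $1$ | $3$ |
| $U$ | $1$ | $16n$ | $32n$ |
| $G$ | $m$ | $3h$ | $3h$ |
| $V$ | $1$ | $6n$ | $3n$ |

There are $67n$ regions in all. We call the copies of $X$ *shuttles*. They are divided into $m$ *groups* of $h$, and each group has its own copy of $G$.

Span each coalition by a tree of exporter-to-importer arcs with degrees at most three. Use a star for $X$ and a path for $G$. For $U$ and $V$, use a path with equally many exporters and importers, and attach a leaf to each region of the minority kind. Let $E_0$ be the union of these trees.

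Let $E_1$ consist of the following arcs for each shuttle $X$:

* $h$ *$U$-arcs*, from distinct exporters of $U$ to the first importer of $X$;
* one *$V$-arc*, from an exporter of $V$ to the second importer of $X$;
* $h$ *$G$-arcs*, from the exporter of $X$ to distinct importers of its copy of $G$.

The arcs of $E_0\cup E_1$ and their reversals cost 2. All other arcs cost 3, so the triangle inequality holds. All slopes are 1. A region of degree $d$ in $E_0$ has intercept $4-d$ if it is an exporter and $7+d$ if it is an importer.

To obtain any $N\ge67n$, add regions with intercept 5 whose arcs all cost 3. Denote the resulting small model by $\mathcal S(m,h)$.

At $\lambda=1$, a unit flow on each arc of $E_0$ gives price 4 to the exporters and price 7 to the importers. The slack is zero on $E_0\cup E_1$ and positive elsewhere, so this flow is an equilibrium.

It is the only one. By uniqueness of prices, every equilibrium uses only $E_0\cup E_1$ and gives each coalition zero net import. The arcs of $E_1$ at $U$ and $V$ all point outward, and those at a copy of $G$ all point inward. Hence $E_1$ carries no flow, and the flow on the forest $E_0$ is determined.

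Our notation thus agrees with Section 3 for $\lambda_0=1$. The added regions meet no arc of $E$ and play no further part.

Consider a union of coalitions that is connected by arcs of $E$. Give it

* *rank* 4 if it is a single shuttle;
* rank 3 if it contains $U$;
* rank 2 if it contains a copy of $G$ but neither $U$ nor $V$;
* rank 1 if it contains $V$ but not $U$.

These cases are exhaustive.

**Lemma 6.** A set of higher rank has a strictly higher level.

*Proof.* A shuttle has level $3/4$, and every other coalition has a lower level.

Twice the number of importers minus three times the number of exporters equals $16n$ for $U$, $-12n$ for $V$, $-3h$ for $G$ and $3$ for $X$. It is therefore positive on a set of rank 3, whose level lies in $(3/5,3/4)$.

A set of rank 2 consists of one copy of $G$ and $j\le h$ shuttles. Its level is $(3h+3j)/(6h+4j)\in[1/2,3/5]$.

In a set of rank 1, the exporters outnumber the importers by at least $3n-2n$, so the level is below $1/2$. Q.E.D.

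The *state* of a shuttle is the subset of $\{U,V,G\}$ recording which kinds of its arcs are basic. A forest containing $E_0$ has at most one arc of each kind at a shuttle.

**Lemma 7.** When the algorithm first reaches $\lambda=1$, one shuttle in each group has state $\{U,G\}$, and all other shuttles have state $\{G\}$.

*Proof.* The basis is feasible for small $t<0$. By (2), the tree of the tail of any arc in $E_1$ has level at most that of the tree of its head. Also, the tail side of a basic arc of $E_1$ has level at least that of its head side.

By the first fact, the levels of the trees containing $U$, a shuttle $X$ and its copy of $G$ are nondecreasing in this order. Lemma 6 forces all three to have rank 3, so they coincide.

The coalition $V$ is not in this tree. Otherwise the path from $V$ to $U$ would use a $V$-arc with tail side of rank 1 and head side of rank 3. Thus no $V$-arc is basic.

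No shuttle has state $\{U\}$, since its basic $U$-arc would have tail side of rank 3 and head side of rank 4. So every shuttle has a basic $G$-arc. As the basis is a forest, each group is joined to $U$ by exactly one arc. Q.E.D.

Call a basis *closed* if $U$ and $V$ lie in one tree, and *open* otherwise. In a closed basis, the path from $U$ to $V$ is called the *link*. It passes through coalitions $U,X,V$ or $U,X,G,X',V$, so it contains at most two shuttles and four arcs of $E_1$. The basis stays closed, with the same link, until one of these arcs leaves.

**Lemma 8.** At $\lambda=1$, the $U$-arc of a link is always eligible. For a shuttle not on a link, the eligible arcs are exactly as follows.

| State | Open basis | Closed basis |
|---|---|---|
| $\emptyset$ (*free*) | all $U$-arcs and the $V$-arc | all $U$-arcs and the $V$-arc |
| $\{U\}$ (*stored*) | the $V$-arc | none |
| $\{V\}$ (*spent*) | all $G$-arcs, unless its $G$ is in the tree of $V$ | none |
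| $\{G\}$ | the basic $G$-arc; also the $V$-arc, unless the shuttle is in the tree of $V$ | the basic $G$-arc |
| $\{U,G\}$ | both basic arcs and the $V$-arc | both basic arcs |
| $\{V,G\}$ | none | both basic arcs |

*Proof.* We apply Corollary 2 and Lemma 6 to each kind of arc. An arc with both ends in one tree cannot enter.

The set at the tail of a $U$-arc has rank 3. Hence the arc can enter exactly when the shuttle is free. It can leave exactly when its head side is more than the shuttle alone, which includes the case of a link.

The set at the tail of a $V$-arc off the link has rank 1 in an open basis and rank 3 in a closed one. In an open basis, the arc can therefore enter whenever it joins two trees, and it cannot leave. In a closed basis, it behaves like a $U$-arc.

The set at the head of a $G$-arc has rank at most 3, and a tree of rank 2 containing the shuttle already contains its $G$. So the arc can enter exactly when the shuttle's tree has rank 1 and does not contain its $G$. The shuttle is then spent and the basis is open.

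Finally, the tail side of a basic $G$-arc has rank 4 in state $\{G\}$ and rank 3 in state $\{U,G\}$. In state $\{V,G\}$ it has rank 1 or 3, according as the basis is open or closed. The arc can leave in all these cases except that of rank 1. Q.E.D.

*Remark.* Suppose that the basis is open, that $X$ is stored, and that $X'$ has state $\{V,G\}$. When the $V$-arc of $X$ enters, the basis closes. This allows $X'$ to pass through the states

$$\{V,G\}\to\{G\}\to\emptyset\to\{U\}.\tag{3}$$

Thus the loss of one stored shuttle permits others to be stored.

In $\mathcal S(2,1)$, the shuttle $X$ may then lose its $U$-arc and gain its $G$-arc. The two shuttles have exchanged roles, so the algorithm can cycle. The starting position is reached from that of Lemma 7 by deleting the $G$-arc of $X$, deleting the $U$-arc of $X'$, and adding the $V$-arc of $X'$.

**Theorem 9.** Let the arcs be ordered by their heads. For a suitable numbering of the regions, the least-index rule takes at least $2^{m-1}$ pivots on $\mathcal S(m,1)$.

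*Proof.* The arcs of $E_1$ have distinct heads, so a numbering of the regions can order them as we please. List those of $X_1$ first, then those of $X_2$, and so on. Within a shuttle use the order $U,V,G$, except that $X_m$ uses $V,U,G$. We may assume that the algorithm reaches $\lambda=1$.

Suppose that $i<m$, that the basis is open, and that $X_1,\dots,X_i$ are stored. We claim that the rule pivots only on these shuttles until the basis is open and all of them have state $\{V,G\}$. We also claim that the number $f(i)$ of these pivots satisfies $f(0)=0$ and $f(i)=2f(i-1)+3i$. By induction and Lemma 8, the rule proceeds as follows.

1. It makes $f(i-1)$ pivots on the first $i-1$ shuttles.
2. It adds the $V$-arc of $X_i$, closing the basis.
3. It takes each of the first $i-1$ shuttles through (3).
4. It deletes the $U$-arc of $X_i$, opening the basis.
5. It makes another $f(i-1)$ pivots and then adds the $G$-arc of $X_i$.

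This proves both claims.

From the basis of Lemma 7, the rule first takes each $X_i$ with $i<m$ through $\{U,G\}\to\{G\}\to\{V,G\}$. It then adds the $V$-arc of $X_m$, takes the other shuttles through (3), and deletes the $U$-arc of $X_m$. The claims now apply with $i=m-1$, and $1+f(m-1)\ge2^{m-1}$. Q.E.D.

We now come to the principal lower bound.

**Theorem 10.** Let $N$ be sufficiently large, and let $h$ be the largest integer with $67h^2\le N$. On the $N$-region model $\mathcal S(h,h)$, every $R$-balanced rule with $R\le N^{1/200}$ takes at least $N^{N/10000}$ pivots at $\lambda=1$, with probability at least $1-\exp(-\sqrt N)$.

The proof uses two lemmas. Throughout, $h$ is large, $n=h^2$ and $R\le h^{1/50}$. Put

$$r=\lceil h^{1/3}\rceil,\qquad \Delta=h^{-1/10}.$$

Let $L$ be the number of stored shuttles. By Lemma 8, the algorithm cannot leave $\lambda=1$ while $L\ge1$ or while the basis is closed. Moreover, $L$ decreases only at a pivot that closes the basis, and then by one.

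It is convenient to run the pivots at $\lambda=1$ in continuous time. Give each arc of $E_1$ two independent Poisson clocks: a *sure* clock of rate 1 and an *optional* clock of rate $R-1$. For an eligible arc $k$, let $\mu_k\in[1,R]$ be its probability under the rule divided by the least such probability. A sure ring on $k$ causes a pivot. An optional ring causes one with probability $(\mu_k-1)/(R-1)$. Rings on ineligible arcs are ignored. Arc $k$ then pivots at rate $\mu_k$, so the sequence of pivots has the required distribution.

**Lemma 11.** At time $2\Delta$ after reaching $\lambda=1$, we have $L\ge h$, except with probability $\exp(-\Omega(h^{9/5}))$.

*Proof.* Initially $h^2-h$ shuttles have state $\{G\}$. For each of them, consider the event that

* the sure clock of its basic $G$-arc rings in $(0,\Delta]$;
* the sure clock of its first $U$-arc rings in $(\Delta,2\Delta]$;
* neither clock of its $V$-arc rings in $(0,2\Delta]$.

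By Lemma 8, the shuttle is then stored at time $2\Delta$, whatever the other shuttles do. These events are independent and have probability at least $\Delta^2/2$. Chernoff's bound completes the proof. Q.E.D.

A *round* begins with an open basis and ends when the basis has closed and opened again. By Corollary 5, a round that begins with $L\ge1$ ends almost surely. At most one shuttle ceases to be stored during a round.

**Lemma 12.** Suppose that a round begins with $1\le L\le n/2$. Conditionally on the past, it ends with a larger value of $L$ with probability at least $1-h^{-1/15}$.

*Proof.* It suffices that two shuttles become stored during the round. Call a shuttle *ready* if its state is $\emptyset$, $\{G\}$, $\{U,G\}$ or $\{V,G\}$. In an open basis, every shuttle is ready, stored or spent. We divide the round into three stages.

*Stage 1.* Suppose that the basis is open, that $L\le n/2$, and that fewer than $r$ shuttles are ready. In a group with no ready shuttle, the copy of $G$ is a tree by itself. Such groups contain at least $n-rh-n/2\ge n/4$ spent shuttles, and hence at least $h^3/4$ eligible $G$-arcs. A pivot on one of these makes one more shuttle ready, preserves $L$ and keeps the basis open.

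Every other eligible arc belongs to a group with a ready shuttle or is the $V$-arc of a stored shuttle. There are at most $rh(2h+1)+h^2\le4rh^2$ such arcs. One of them is chosen with probability at most $16Rr/h$.

Therefore, except with probability $16Rr^2/h$, there are $r$ ready shuttles at some time before the basis closes. At the first such time, mark $r$ of them.

*Stage 2.* Before the basis closes, a marked shuttle can cease to be ready only by becoming stored or by passing from free to spent. A free shuttle has $h$ eligible $U$-arcs and one eligible $V$-arc. Its first departure from the free state thus uses the $V$-arc with probability at most $R/h$.

Except with probability $Rr/h$, this happens to no marked shuttle. When the basis closes, either two marked shuttles have already become stored, or at least $r-3$ of them are ready and off the link. Assume the latter.

*Stage 3.* Let $I_1,I_2,I_3$ be the next three time intervals of length $\Delta$. Except with probability $12R\Delta$, no clock on the link rings during them, so the basis stays closed.

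For each of the $r-3$ shuttles, consider the following event, defined by its arcs at the moment of closing:

* if its $V$-arc is basic, the sure clock of that arc rings once in $I_1$;
* if it has a basic $G$-arc, the sure clock of that arc rings once in $I_2$;
* there are no other rings on its $V$-arc or on that $G$-arc during the three intervals;
* the sure clock of its first $U$-arc rings in $I_3$.

Suppose that this event occurs and that the basis stays closed. By Lemma 8, the shuttle has no basic $V$-arc after $I_1$, is free or stored after $I_2$, and is stored after $I_3$.

The events involve disjoint sets of clocks, so they are independent. Each has probability at least

$$\bigl(\Delta\exp(-3R\Delta)\bigr)^2\bigl(1-\exp(-\Delta)\bigr)\ge\Delta^3/2.$$

Since $r\Delta^3\ge h^{1/30}$, the probability that fewer than two of them occur is $\exp(-\Omega(h^{1/30}))$.

The total probability of failure is at most

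$$16Rr^2/h+Rr/h+12R\Delta+\exp(-\Omega(h^{1/30}))=O(h^{-2/25}),$$

which is below $h^{-1/15}$ for large $h$. Q.E.D.

*Proof of Theorem 10.* Assume the event of Lemma 11, and begin the rounds at the first open basis at or after time $2\Delta$. Let $L_i$ be the value of $L$ after $i$ rounds, and stop the sequence if it reaches zero. Then $L_0\ge h$ and $L_{i+1}\ge L_i-1$.

Put $\theta=2h^{-1/15}\le1/2$. If $1\le L_i\le n/2$, Lemma 12 gives

$$\mathbb E\bigl[\theta^{L_{i+1}}\mid\text{past}\bigr]\le\theta^{L_i}\bigl(\theta+h^{-1/15}/\theta\bigr)\le\theta^{L_i}.$$

If $L_i>n/2$, then $\theta^{L_{i+1}}\le\theta^{n/2-1}$. Consequently

$$\Pr[L_K=0]\le\mathbb E\,\theta^{L_K}\le\theta^h+K\theta^{n/2-1}.$$

Take $K=\lceil\theta^{-n/4}\rceil$. Since $N=(67+o(1))h^2$, we have $K=N^{(1/8040+o(1))N}$. The last probability and that of Lemma 11 add up to $\exp(-\Omega(h\log h))$, which is below $\exp(-\sqrt N)$. Outside these events, $K$ rounds are completed, and each contains a pivot. Q.E.D.

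## 5. ANALYSIS OF THE LEXICOGRAPHIC RULE

In this section, we show that the lexicographic rule is fast on all small models, including those just constructed.

**Theorem 13.** Suppose that the weights are positive integers with sum $W$. For any intercepts, any nonnegative costs obeying the triangle inequality, and any ordering of the arcs, the lexicographic rule takes at most $N^4W^6$ pivots at each critical value.

Fix a critical value $\lambda_0$ and use Proposition 1 with $\eta_k=\varepsilon^k$. In the perturbed problem, the pivots belonging to $\lambda_0$ occur at times $t_1<t_2<\cdots$. Their sequence is the same for all small $\varepsilon$. Along it, $\pi$ and $z$ are continuous and piecewise affine in $t$, with slopes independent of $\varepsilon$.

In the three lemmas below, $O(\cdot)$ and $\Omega(\cdot)$ refer to $\varepsilon\to0$ with the model fixed. The *leading arc* of a tree is its arc of least index.

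Consider a pivot on $e=(\alpha,\beta)$. Let $A\ni\alpha$ and $B\ni\beta$ be the trees in the smaller of its two bases. We call $A\cup B\cup\{e\}$ the *pivot tree*.

**Lemma 14.** The time of a pivot is $\tau\varepsilon^k+O(\varepsilon^{k+1})$, where $k$ is the leading arc of its pivot tree and $\tau\ne0$. At most $N^2W^4/8$ pairs $(k,\tau)$ occur.

*Proof.* The slack of $e$ vanishes at the time $t$ of the pivot, so

$$t\bigl(\rho(B)-\rho(A)\bigr)=\eta_e+\phi_\alpha(A)-\phi_\beta(B).$$

The two levels differ by Corollary 2. On the right, $\eta_j$ has a nonzero coefficient exactly when $j$ lies in the pivot tree. This proves the first assertion.

Multiplication by $w(A)w(B)$ expresses $\tau$ as a quotient of two nonzero integers of absolute value at most $W^2/4$. There are at most $W^4/8$ such quotients, and fewer than $N^2$ arcs. Q.E.D.

Since the times increase, the pivots with a given pair $(k,\tau)$ are consecutive. Call them a *block*, and fix one. Over the block, $t$ and each $\pi_v$ vary by $O(\varepsilon^{k+1})$.

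Every pivot tree in the block contains $k$. If $k$ leaves, a further pivot in the block would have to restore it at once, which Corollary 2 forbids. Likewise, $k$ can enter only at the first pivot of the block. Discard these at most two pivots.

The arc $k$ is basic throughout the remaining ones. Let $Z$ denote the current tree containing it. Each remaining pivot attaches a tree $C$ to $Z$ or detaches one from $Z$, and we say that it *moves* $C$. The leading arc of $Z$ is $k$, and all arcs of $C$ have indices greater than $k$.

Let $v$ belong to some moved tree. A *rest* of $v$ is a maximal run of bases in which $v\notin Z$, among the bases just before and after these pivots. The tree of $v$ is fixed during a rest, and is moved at one or both ends of it.

**Lemma 15.** All moved trees containing $v$ have the same level $\rho_v$. The function $\sigma_v=\pi_v-\rho_vt$ equals $\phi_v(C)$ during a rest in the tree $C$. While $v\in Z$, its slope is nonzero and always has the same sign.

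*Proof.* When a tree $C\ni v$ is moved, (2b) gives $\pi_v=\tau\rho(C)\varepsilon^k+O(\varepsilon^{k+1})$. Since $\pi_v$ varies by only $O(\varepsilon^{k+1})$, the level $\rho(C)$ is the same each time. The assertion about rests follows from (2b). Moreover, $\sigma_v=O(\varepsilon^{k+1})$ throughout the block.

While $v\in Z$, we have $\sigma_v=t(\rho(Z)-\rho_v)+\phi_v(Z)$. The terms of order $\varepsilon^k$ must cancel, so the slope is

$$\rho(Z)-\rho_v=-\gamma_{vk}(Z)/\tau .$$

This is nonzero, and its sign depends only on the side of $k$ that contains $v$.

Let $\beta$ be the head of $k$. Then $\pi_\beta-\pi_v$ is $O(\varepsilon^{k+1})$ if $v$ is on the head side, and $\varepsilon^k+O(\varepsilon^{k+1})$ if $v$ is on the tail side. The side therefore cannot change within the block. Q.E.D.

**Lemma 16.** If $C$ and $C'$ are the trees of two different rests of $v$, then the polynomials $\phi_v(C)$ and $\phi_v(C')$ in $\varepsilon$ have different lowest-order terms. Here the zero polynomial is assigned the term 0.

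*Proof.* By Lemma 15, the values of $\sigma_v$ at successive rests are strictly monotone. It therefore suffices to treat consecutive rests. Let $C$ be attached at time $t'$ and $C'$ be detached at time $t''>t'$, with $v\in Z$ in between.

The two polynomials are distinct, so they are not both zero. Suppose that they share a lowest-order term, of degree $j$. Then $j>k$ is the leading arc of both trees. Also $\sigma_v(t'')-\sigma_v(t')=O(\varepsilon^{j+1})$. The slopes in Lemma 15 have one sign and are bounded away from zero, so

$$t''-t'=O(\varepsilon^{j+1}).\tag{4}$$

We claim that every arc $\ell$ of $C$ carries a flow $\Omega(\varepsilon^j)$ at time $t'$. By (2c), this flow has the form

$$z_\ell^0+ut'+\kappa\varepsilon^j+O(\varepsilon^{j+1}),\qquad \kappa=\sum_{x\in C_\ell^-}w_x\gamma_{xj}(C),$$

where $u$ is independent of $\varepsilon$.

One side of $\ell$ lies entirely within one side of $j$, and $\gamma_{xj}(C)$ is a nonzero constant on it. Since $\sum_{x\in C}w_x\gamma_{xj}(C)=0$, it follows that $\kappa\ne0$. Those of the first three terms that are nonzero have the distinct orders $1$, $\varepsilon^k$ and $\varepsilon^j$, so they cannot cancel. As the flow is nonnegative, the claim follows.

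By (4), every arc of $C$ still has positive flow at $t''$. It is therefore basic after the detachment, and $C\subseteq C'$. The same argument, run backward from $t''$, gives $C'\subseteq C$. Hence the two polynomials coincide, a contradiction. Q.E.D.

*Proof of Theorem 13.* Each rest is bounded by at most two pivots. By Lemma 16, at most $2N$ pivots in a block move a single region.

Label any other remaining pivot by the leading arc $j$ of the moved tree $C$ and by the fraction $w(C_j^-)/w(C)$. The label determines the lowest-order term of $\phi_v(C)$, where $v$ is the head of $j$. By Lemma 16, each label is used at most twice. There are at most $N^2W^2/2$ labels.

A block therefore contains at most $2+2N+N^2W^2\le2N^2W^2$ pivots. Lemma 14 bounds the number of blocks. Q.E.D.

Together with Proposition 3, the theorem bounds the whole run.

**Corollary 17.** If the intercepts, costs and weights are integers, the lexicographic rule takes at most $DN^4W^{10}$ pivots. On a small model, it takes at most $9N^{14}$.

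**Conclusion.** The restriction to diagonal pivots does not by itself make the algorithm finite or fast. On small models, the tie-breaking rule alone separates a polynomial number of pivots from $N^{\Theta(N)}$.

Our lower bounds concern substitutes for the lexicographic rule, and our upper bound supports the use of that rule in [16]. We have not optimized the constants or the degrees of the polynomials. In particular, we do not determine whether the dependence on $W$ in Theorem 13 is necessary.

## APPENDIX

If unequal slopes are allowed, nine regions suffice for cycling. Take

$$a=(48,54,50,2,69,2,69,42,61),\qquad b=(2,1,8,48,16,48,16,8,8),$$

$$E_0=\{(1,2),(4,5),(6,7),(8,9)\},$$

$$E_1=\{(1,5),(1,7),(3,5),(3,7),(4,9),(6,9)\}.$$

These arcs and their reversals cost 2, and all other arcs cost 3.

At $\lambda=1$, the unique equilibrium has unit flow on $E_0$. Regions 2, 5, 7 and 9 have price 53, and the others have price 50. The coalitions are $U=\{1,2\}$, $V=\{3\}$, $G=\{8,9\}$ and the shuttles $\{4,5\}$ and $\{6,7\}$.

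The weights are proportional to $(24,48,6,1,3,1,3,6,6)$. Sets of rank 1 have level at most $6/13$, those of rank 2 have level in $[1/2,3/5]$, and those of rank 3 have level in $[57/94,3/4)$. A shuttle has level $3/4$. Thus Lemmas 6 and 7 remain valid.

By symmetry, we may assume that the algorithm reaches $\lambda=1$ with the basis $E_0\cup\{(1,5),(4,9),(6,9)\}$. Corollary 2 permits the following pivots.

| Pivot | Arc | Level at tail | Level at head |
|---|---|---|---|
| 1 | $(4,9)$ leaves | $51/76$ | $9/16$ |
| 2 | $(3,7)$ enters | $0$ | $9/16$ |
| 3 | $(3,5)$ enters | $9/22$ | $51/76$ |
| 4 | $(3,7)$ leaves | $51/82$ | $9/16$ |
| 5 | $(6,9)$ leaves | $3/4$ | $1/2$ |
| 6 | $(1,7)$ enters | $51/82$ | $3/4$ |
| 7 | $(1,5)$ leaves | $51/76$ | $3/10$ |
| 8 | $(4,9)$ enters | $3/10$ | $1/2$ |

The bases after pivots 2 and 8 differ only by an exchange of the two shuttles. Repeating pivots 3 to 8 with the shuttles exchanged completes a cycle of length twelve.
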